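\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\s}{\boldsymbol{\sigma}}
\newcommand{\ta}{\boldsymbol{\tau}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\numberwithin{equation}{section}

\begin{document}

\title{On the Sherrington-Kirkpatrick model at the onset of ferromagnetic order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the mixed even-spin Sherrington-Kirkpatrick (SK) model with a Curie-Weiss (CW) term, at and below the coupling where ferromagnetic order sets in. (i) For the two-spin model without field, at any fixed temperature below the spin glass transition, we prove that on the ferromagnetic boundary the log partition function has variance $N^{1/3+o(1)}$, and that the magnetization is at most $N^{-1/4+o(1)}$ but much larger than $N^{-1/2}$. Both upper bounds persist a small multiple of $N^{-1/3}$ beyond the boundary. We expect the exponent $-1/4$ to be sharp, but do not prove this. (ii) For even mixtures without field, and for those with all coefficients nonzero in a centered Gaussian field, we find the joint limit law of the overlaps and rescaled magnetizations at every subcritical coupling. (iii) In the setting of (i), the limiting susceptibility $\lim_N N\E\la m^2\ra$ diverges with exponent $3/2$ instead of the CW exponent $1$. The proofs take as inputs recent theorems on the free energy fluctuations, overlaps and Parisi measure of the model without CW term.
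\end{abstract}

\section{Introduction}

In the model of Sherrington and Kirkpatrick \cite{SK} the couplings have a mean as well as a variance. At low temperature, increasing the mean turns the spin glass into a ferromagnet. W.-K. Chen \cite{Chen} studied this competition for mixed even-spin Sherrington-Kirkpatrick (SK) couplings with a Curie-Weiss (CW) ferromagnetic interaction, the SKFI model. He obtained a variational formula for the free energy, showed that the magnetization lies near its maximizers, and asked how the magnetization is related to the overlap and whether it can be controlled quantitatively.

The location of the transition is now known for the two-spin model without field. Building on Dey and Kang \cite{DK} and on Lopatto's description of the Parisi measure \cite{Lop}, Pei \cite{Pei} proved Toulouse's prediction \cite{Tou} that the boundary between the spin glass and the ferromagnet is a vertical line, and that the magnetization tends to zero on it. These works do not determine the finite-size behavior on that line. For the free energy, a comparison in \cite{DK} transfers the $N^{1/6}$ fluctuations of the SK model \cite{OAI} to CW couplings $\beta<1$. At a fixed low temperature this range stays a positive distance from the boundary. Much more is known for spherical spins \cite{BL}, where the partition function depends only on the eigenvalues of the coupling matrix.

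We address three questions. (i) How large are the magnetization and the fluctuations of the free energy on the boundary itself? (ii) What is the law of the magnetization in the unmagnetized phase when replica symmetry is broken? (iii) How does the susceptibility diverge as the boundary is approached? The answers are given in Section \ref{MR}. Our answer to (i) is incomplete in one respect: for the magnetization we prove the upper bound that we believe to be of the right order, but not a matching lower bound.

We follow the notation of \cite{Chen}. Let $\Sigma_N=\{-1,1\}^N$ and $\beta\geq 0$, and let $(\beta_p)_{p\geq1}$ satisfy $0<\sum_p4^p\beta_p^2<\infty$. The Hamiltonian is
\begin{align*}
H_N(\s)&=\frac{\beta N}{2}m(\s)^2+H_N^{SK}(\s)+\sum_{i\leq N}h_i\sigma_i,\qquad m(\s)=\frac1N\sum_{i\leq N}\sigma_i,\\
H_N^{SK}(\s)&=\sum_{p\geq1}\frac{\beta_p}{N^{p-1/2}}\sum_{i_1,\ldots,i_{2p}\leq N}g_{i_1,\ldots,i_{2p}}\sigma_{i_1}\cdots\sigma_{i_{2p}}.
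\end{align*}
The $g$'s are independent standard Gaussians, and the $h_i$ are independent copies of a variable $h$, independent of the $g$'s. The covariance of $H_N^{SK}$ is $N\xi(R_{1,2})$, where $\xi(q)=\sum_p\beta_p^2q^{2p}$ and $R_{1,2}=\s^1\cdot\s^2/N$ is the overlap. Throughout the paper we assume that
\begin{equation}\label{ass}
\text{either $h=0$, or $h$ is centered Gaussian and $\beta_p\neq0$ for all $p$.}
\end{equation}
We write $Z_N$ for the partition function and $\la\cdot\ra$ for the Gibbs average over independent replicas $\s^1,\s^2,\ldots$. A superscript $SK$ indicates that $\beta=0$.

By the \emph{two-spin model} we mean the case $h=0$, $\beta_1=b/\sqrt2>0$ and $\beta_p=0$ for $p\geq2$. There we put $\beta=bJ$. This is the model at inverse temperature $b$ with couplings of mean $J/N$ and variance $1/N$. The spin glass transition is at $b=1$.

\section{Main results}\label{MR}

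We write $I(E)$ for the indicator of an event $E$, and $K$ for constants that do not depend on $N$ and may change from line to line. All proofs are in Section \ref{proofs}.

\subsection{The critical coupling}

For a probability measure $\nu$ on $[0,1]$ put $\alpha(q)=\nu([0,q])$, and let $\Phi=\Phi_\nu(x,q)$ solve
\begin{equation}\label{pde}
\partial_q\Phi=-\tfrac12\xi''(q)\bigl(\partial_x^2\Phi+\alpha(q)(\partial_x\Phi)^2\bigr),\qquad\Phi(x,1)=\ln\cosh x.
\end{equation}
By the Parisi formula \cite{Tal}, the limiting free energy of the SK model in the field $x+h$ is
\begin{equation}\label{parisi}
F^{SK}(x)=\min_\nu\Bigl\{\ln2+\E\Phi_\nu(x+h,0)-\frac12\int_0^1q\xi''(q)\alpha(q)\,dq\Bigr\}.
\end{equation}
Under \eqref{ass} the minimizer at $x=0$ is unique \cite{AC2,Tal}. Unless stated otherwise, $\nu$ now denotes this Parisi measure. Define
\[
\hat\nu(q)=\int_q^1\alpha(s)\,ds,\qquad\beta_c=\frac1{\hat\nu(0)}=\Bigl(1-\int q\,\nu(dq)\Bigr)^{-1}.
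\]
Chen's formula \cite[Theorem 1]{Chen} states that the limiting free energy of the SKFI model is the maximum of $F^{SK}(\beta\mu)-\beta\mu^2/2$ over $\mu\in[-1,1]$. Let $\Omega$ be the set of maximizers.

\begin{proposition}\label{prop:crit}
For all $x$,
\begin{equation}\label{envelope}
F^{SK}(x)\leq F^{SK}(0)+\hat\nu(0)x^2/2.
\end{equation}
If $0<\beta\leq\beta_c$, then $\Omega=\{0\}$. If $\beta>\beta_c$, then $\Omega=\{-\mu,\mu\}$ for some $\mu>0$.
\end{proposition}

For the two-spin model with $b>1$ one has $\beta_c=b$, so the boundary is the line $J=1$. In that case \eqref{envelope} and the location of the threshold are in \cite{Pei}.

\subsection{The boundary of the spin glass phase}\label{sec:line}

Our first theorem uses the following result of \cite[Section 1.2]{OAI}. For the two-spin model with $b>1$ there are $c,K,v>0$, depending on $b$, such that
\begin{equation}\label{input}
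\E\exp\bigl(cN^{-1/6}|\ln Z_N^{SK}-\E\ln Z_N^{SK}|\bigr)\leq K,\qquad N^{-1/3}\Var\ln Z_N^{SK}\to v.
\end{equation}
Up to an additive constant, $\ln Z_N^{SK}$ has the law of the completed free energy of that paper.

\begin{theorem}\label{thm:line}
Consider the two-spin model with $b>1$. There is $\kappa=\kappa(b)>0$ such that for all $\eta,D>0$, all $N\geq N_0(b,\eta,D)$ and all $0\leq J\leq1+\kappa N^{-1/3}$,
\begin{gather}
\E\bigl\la I(|m|\geq N^{-1/4+\eta})\bigr\ra\leq N^{-D},\label{line:m}\\
\Pb\bigl(\ln Z_N-\ln Z_N^{SK}\geq N^{1/6+\eta}\bigr)\leq N^{-D},\qquad\Var\ln Z_N\leq N^{1/3+\eta}.\label{line:up}
\end{gather}
If $0\leq J\leq1$, then also, with $K=K(b)$,
\begin{equation}\label{line:low}
\Var\ln Z_N\geq\frac{N^{1/3}}{K\ln^2N}.
\end{equation}
\end{theorem}

Thus the fluctuation exponent $1/6$ holds in the entire spin glass phase $b>1$, $0\leq J\leq 1$, including its ferromagnetic boundary. Theorem \ref{thm:exp} below shows that on this boundary $|m|$ is much larger than $N^{-1/2}$.

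The proof starts from Nishimori's gauge transformation \cite{Nis}, which turns the CW term into a hidden rank-one perturbation of the coupling matrix. Such a perturbation is hard to detect up to $J=1$ (see \cite{PWBM}), so \eqref{input} limits the free energy that it can add. The usual second moment bound on the likelihood ratio is too weak for our purpose. We use it only to exclude $|m|\gtrsim N^{-1/12}$. At smaller scales we replace the hidden vector of signs by a Gaussian vector, for which the likelihood ratio is controlled by eigenvalues. A related comparison between the cube and the sphere was used for the critical SK model by Du and Huang \cite{DH}.

\subsection{The magnetization below the critical coupling}

Let $Q=(Q_{\ell,\ell'})_{\ell,\ell'\geq1}$ be the overlap array of the Ruelle probability cascade with $Q_{1,2}\sim\nu$, and set $Q_{\ell,\ell}=1$. If $h=0$, let $(s_\ell)$ be independent symmetric signs, independent of everything else. Otherwise let $s_\ell=1$. Under $\E\la\cdot\ra^{SK}$,
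\begin{equation}\label{rpc}
(R_{\ell,\ell'})\ \Longrightarrow\ (s_\ell s_{\ell'}Q_{\ell,\ell'}).
\end{equation}
For $h=0$ this is a theorem of Aronow and Lopatto \cite[Theorem 1.2]{AL2}. In the other case of \eqref{ass} it follows from the positivity of the overlap, the extended Ghirlanda-Guerra identities and ultrametricity \cite{Tal,Pan}. For $\beta<\beta_c$ define
\[
c_\beta(q)=\int_0^q\frac{ds}{(1-\beta\hat\nu(s))^2},\qquad\chi(\beta)=c_\beta(1).
\]

\begin{theorem}\label{thm:sub}
Assume \eqref{ass} and $0\leq\beta<\beta_c$. Given $Q$, let $(X_\ell)$ be a centered Gaussian sequence with covariance $c_\beta(Q_{\ell,\ell'})$. Under $\E\la\cdot\ra$, in the sense of finite-dimensional distributions,
\begin{equation}\label{sub:law}
\bigl((R_{\ell,\ell'}),(\sqrt N\,m(\s^\ell))\bigr)\ \Longrightarrow\ \bigl((s_\ell s_{\ell'}Q_{\ell,\ell'}),(s_\ell X_\ell)\bigr),
\end{equation}
and all joint moments converge. In particular $N\E\la m^2\ra\to\chi(\beta)$. Moreover,
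\begin{equation}\label{sub:shift}
\lim_{N\to\infty}\bigl(\E\ln Z_N-\E\ln Z_N^{SK}\bigr)=\frac12\int_0^1\frac{\beta\,dq}{1-\beta\hat\nu(q)}.
\end{equation}
\end{theorem}

This is an exact relation between the magnetization and the overlap. The CW term leaves the law of the overlaps unchanged, and $\sqrt N m$ becomes a Gaussian field on the tree of states with covariance $c_\beta$. Since $\hat\nu(q)\leq1-q$, for $0<\beta<1$ the CW law $\chi(\beta)=1/(1-\beta)$ holds if and only if $\nu=\delta_0$.

The integral in \eqref{sub:shift} is the replica value of a Gaussian determinant, of the kind familiar from the Crisanti-Sommers formula \cite{CS}. Related calculations in physics, for the projections of a configuration on the eigenvectors of the couplings, are in \cite{Som,MP}. The main difficulty in the proof is the range $1\leq\beta<\beta_c$, where $\E\la\exp(\beta Nm^2/2)\ra^{SK}$ is unbounded in $N$.

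\subsection{The divergence of the susceptibility}

\begin{theorem}\label{thm:exp}
Assume \eqref{ass}. At $\beta=\beta_c$, for every $y>0$,
\begin{equation}\label{diverge}
\lim_{N\to\infty}\E\bigl\la I(\sqrt N|m|\leq y)\bigr\ra=0.
\end{equation}
As $\varepsilon=1-\beta/\beta_c$ decreases to $0$, the following hold.
\begin{enumerate}
\item If $\nu(\{0\})>0$, then $\chi(\beta)\sim(\beta_c\,\nu(\{0\}))^{-1}\varepsilon^{-1}$.
\item For the two-spin model with $b>1$, $\chi(\beta)\sim\pi(8b\rho)^{-1/2}\varepsilon^{-3/2}$, where $\rho\in(0,\infty)$ is the density of $\nu$ at $0$.
\item If $\E h^2\neq0$, then $\chi(\beta)\sim q_{\min}\,\varepsilon^{-2}$, where $q_{\min}>0$ is the smallest point of the support of $\nu$.
\end{enumerate}
\end{theorem}

The second statement explains why we expect \eqref{line:m} to be sharp. If it remained valid at finite $N$ down to $\varepsilon=N^{-1/3}$, it would give $\E\la m^2\ra\approx N^{-1/2}$. This extrapolation is only heuristic, since Theorem \ref{thm:sub} is proved for fixed $\beta$.

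\section{Proofs}\label{proofs}

Section \ref{p:pde} proves Proposition \ref{prop:crit} and Section \ref{p:line} proves Theorem \ref{thm:line}. Section \ref{p:tail} gives a tail bound for the magnetization, from which Theorems \ref{thm:sub} and \ref{thm:exp} are deduced in Section \ref{p:rpc}.

For $x\in\mathbb R^N$ put $Y_x(\s)=x\cdot\s/\sqrt N$. Let $\ta$ be uniform on $\Sigma_N$ and $\z$ standard Gaussian in $\mathbb R^N$, both independent of the disorder. Multiplying all configurations coordinatewise by a fixed sign vector preserves the overlaps and the law of $H_N^{SK}(\s)+\sum_ih_i\sigma_i$. By this \emph{gauge symmetry} we may, and do, replace $\sqrt Nm$ by $Y_{\ta}$ everywhere, including in the Hamiltonian.

\subsection{Consequences of the Parisi equation}\label{p:pde}

We use the following standard facts \cite{AC1,AC2,Tal}. The derivatives $\partial_x^k\Phi_\nu$, $k\geq1$, are bounded and continuous, and depend continuously on $\nu$ in the uniform norm. The function $\Phi_\nu(\cdot,q)$ is even, convex and $1$-Lipschitz. Let
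\[
dU_q=\xi''(q)\alpha(q)\partial_x\Phi(U_q,q)\,dq+\sqrt{\xi''(q)}\,dB_q,
\]
where $B$ is a Brownian motion. For the Parisi measure and $U_0=h$, the function $\Gamma(q)=\E\,\partial_x\Phi(U_q,q)^2$ equals $q$ on the support of $\nu$. It\^o's formula gives $\Gamma'=\xi''\E(\partial_x^2\Phi)^2$ and $\frac d{dq}\E\,\partial_x^2\Phi(U_q,q)=-\alpha\Gamma'$. Since $\E\,\partial_x^2\Phi(U_1,1)=1-\Gamma(1)$,
\begin{equation}\label{curv}
\E\,\partial_x^2\Phi(h,0)=1-\int\Gamma\,d\nu=\hat\nu(0).
\end{equation}
The sign in the next lemma is known (see \cite[Proposition 3.1]{Lop}). We need a strict form.

\begin{lemma}\label{lem:ghs}
For every probability measure $\nu$ on $[0,1]$, $\partial_x^3\Phi_\nu(x,0)<0$ for $x>0$, and $\partial_x^4\Phi_\nu(0,0)<0$.
\end{lemma}

\begin{proof}
By \eqref{pde}, the odd function $w=\partial_x^3\Phi$ solves
\[
\partial_qw+\tfrac12\xi''\bigl(\partial_x^2w+2\alpha\,\partial_x\Phi\,\partial_xw+6\alpha\,\partial_x^2\Phi\,w\bigr)=0.
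\]
Start $U$ at $x>0$ and stop it when it reaches $0$. The Feynman-Kac formula gives
\[
w(x,0)=\E\Bigl[I(\min U>0)\,w(U_1,1)\exp\Bigl(3\int_0^1\xi''\alpha\,\partial_x^2\Phi(U_q,q)\,dq\Bigr)\Bigr].
\]
The exponential is at least $1$, and $w(y,1)=-2\tanh y/\cosh^2y<0$ for $y>0$. While $U$ is positive, its drift lies in $[0,\xi'']$. Consider the event that the driftless process $x+\int\sqrt{\xi''}\,dB$ stays positive and ends in $[1,2]$. On it, $U$ stays positive and $U_1\in[1,2+\xi'(1)]$. The event has positive probability, which is at least $x/K$ for $x\leq1$ by the reflection principle. Both claims follow.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:crit}]
For any probability measure $\nu'$ on $[0,1]$, the function $V_{\nu'}(x)=\E\Phi_{\nu'}(x+h,0)$ is even. We have $V_{\nu'}'''<0$ on $(0,\infty)$. For $h=0$ this is Lemma \ref{lem:ghs}. If $h$ has a Gaussian density $p$, it follows from
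\[
V_{\nu'}'''(x)=\int_0^\infty\partial_x^3\Phi_{\nu'}(y,0)\bigl(p(y-x)-p(y+x)\bigr)\,dy.
\]
Taking $\nu$ as a trial measure in \eqref{parisi} and using \eqref{curv}, we get \eqref{envelope}, with strict inequality for $x\neq0$. Hence $\Omega=\{0\}$ for $0<\beta\leq\beta_c$.

Let $\nu_x$ be a minimizer in \eqref{parisi}. By compactness and uniqueness, $\nu_x\to\nu$ as $x\to0$. Therefore
\[
F^{SK}(x)-F^{SK}(0)\geq V_{\nu_x}(x)-V_{\nu_x}(0)=(\hat\nu(0)+o(1))x^2/2,
\]
and $0\notin\Omega$ for $\beta>\beta_c$. Finally, $V'_{\nu'}(x)/x$ is strictly decreasing on $(0,\infty)$, so $u\mapsto V_{\nu'}(\sqrt u)$ is strictly concave. As the minimum in \eqref{parisi} is attained, $u\mapsto F^{SK}(\sqrt u)$ is strictly concave too. The maximizing value of $\mu^2$ is thus unique.
\end{proof}

\subsection{The ferromagnetic term as a hidden spike}\label{p:line}

We begin with a version of the Lindeberg principle. Its second part compares tail probabilities at the cost of a shift, with no concentration assumption on $\Psi$.

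\begin{lemma}\label{lem:lind}
There are absolute constants $a_0,K_0>0$ with the following property. Let $\Psi(x)=\ln\int e^{x\cdot v}\pi(dv)$, where $\pi$ is a nonzero finite measure on $[-a,a]^N$ and $a\leq a_0$. Then $|\E\Psi(\ta)-\E\Psi(\z)|\leq K_0Na^4$, and for all real $\ell$ and $s$,
\[
\Pb\bigl(\Psi(\ta)\geq\ell+K_0Na^4+s\bigr)\leq2\,\Pb\bigl(\Psi(\z)\geq\ell\bigr)+2e^{-s}.
\]
\end{lemma}

\begin{proof}
The derivatives $\partial_i^k\Psi$ are cumulants of a variable bounded by $a$. Hence $|\partial_i\Psi|\leq a$ and $|\partial_i^k\Psi|\leq Ka^k$ for $k\leq4$. The first three moments of $\tau_i$ and $z_i$ agree, so the first claim follows from Taylor's formula, replacing one coordinate at a time.

Let $S(u)=1/(1+e^{-u})$. Then $|(\ln S')'|\leq1$ and $|S^{(k)}|\leq KS'$ for $1\leq k\leq4$. Let $\psi(t)$ be $\Psi$ as a function of its $i$th coordinate, plus an arbitrary constant. We have $|(S\circ\psi)^{(4)}(t)|\leq Ka^4e^{a|t|}S'(\psi(0))$. For $a\leq1$, Taylor's formula gives
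\[
\E S(\psi(\tau_i))\leq\E S(\psi(z_i))+Ka^4S'(\psi(0)).
\]
For $0\leq\delta\leq1$ we also have
\[
\E S(\psi(z_i)+\delta)\geq\E S(\psi(z_i))+\delta\,S'(\psi(0))\,\E e^{-1-|z_i|}.
\]
So $\E S(\psi(\tau_i))\leq\E S(\psi(z_i)+K_0a^4)$ if $K_0$ is large and $K_0a_0^4\leq1$. Applying this to each coordinate,
\[
\E S\bigl(\Psi(\ta)-\ell-K_0Na^4-s\bigr)\leq\E S\bigl(\Psi(\z)-\ell-s\bigr)\leq\Pb(\Psi(\z)\geq\ell)+e^{-s}.
\]
Since $S\geq1/2$ on $[0,\infty)$, the second claim follows.
\end{proof}

For the rest of this subsection we consider the two-spin model with $b>1$. Let $W_{ij}=(g_{i,j}+g_{j,i})/\sqrt{2N}$. This is a GOE matrix, with density proportional to $\exp(-N\Tr W^2/4)$. For a symmetric matrix $A$ put
\[
f(A)=\ln\sum_{\s}\exp\bigl(\tfrac b2\,\s^TA\s\bigr),\qquad\bar f=\E f(W).
\]
Then $\ln Z_N^{SK}=f(W)$ and $\ln Z_N=f(W+J\ta\ta^T/N)$. The function $f$ is convex, and increasing in the order of quadratic forms. If $u$ is a random unit vector independent of $W$, the law of $W+\theta uu^T$ has density
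\begin{equation}\label{LR}
L(A)=\E_u\exp\bigl(N\theta\,u^TAu/2-N\theta^2/4\bigr)
\end{equation}
with respect to the law of $W$. We say that an event holds \emph{with overwhelming probability} (w.o.p.) if, for every $D$, it fails with probability at most $N^{-D}$ for large $N$, uniformly in the stated range of parameters.

\begin{lemma}\label{lem:spike}
There is $K_1=K_1(b)$ such that the following hold w.o.p., for any fixed $\kappa,\eta>0$.
\begin{enumerate}
\item If $\varepsilon=\kappa N^{-1/3}$, then $f(W+(1+2\varepsilon)\ta\ta^T/N)\leq\bar f+K_1N^{7/6}\varepsilon^2$.
\item If $N^{-1/3+\eta}\leq\varepsilon\leq1/20$, then $f(W+(1+\varepsilon)\z\z^T/N)\leq\bar f+K_1N^{7/6}\varepsilon^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\theta=1+2\varepsilon$. For the first claim take $u=\ta/\sqrt N$ in \eqref{LR}. Then $\E L(W)^2=\E\exp(N\theta^2R^2/2)$, where $R$ is the mean of $N$ independent symmetric signs. Chernoff's bound gives $\Pb(R=r)\leq\exp(-Nr^2/2-Nr^4/12)$, so for large $N$,
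\[
\E L(W)^2\leq(N+1)\exp\bigl(\tfrac34N(\theta^2-1)^2\bigr)\leq(N+1)e^{19N\varepsilon^2}.
\]
By the Cauchy-Schwarz inequality and \eqref{input}, the claim fails with probability at most $K\sqrt N\exp((19-cK_1)N\varepsilon^2/2)$. It suffices that $cK_1\geq20$.

For the second claim take $u=\z/|\z|$ and $W'=W+\theta uu^T$. W.o.p.\ $(1+\varepsilon)|\z|^2/N\leq\theta$, so by monotonicity it is enough to bound $f(W')$. We will show that w.o.p.
\begin{equation}\label{LRbound}
\ln L(W')\leq CN\varepsilon^3
\end{equation}
with an absolute constant $C$. This is enough, because by \eqref{input},
\[
\Pb\bigl(f(W')\geq\bar f+K_1N^{7/6}\varepsilon^3,\ \ln L(W')\leq CN\varepsilon^3\bigr)\leq Ke^{(C-cK_1)N\varepsilon^3},
\]
and $N\varepsilon^3\geq N^{3\eta}$.

Let $r=1+4\varepsilon$ and $x=r+1/r\geq2+8\varepsilon^2$. The semicircle law $\varrho$ on $[-2,2]$ satisfies
\[
\int\ln(x-\lambda)\,d\varrho=\ln r+\frac1{2r^2},\qquad\int\frac{d\varrho}{x-\lambda}=\frac1r,\qquad\int\frac{d\varrho}{(x-\lambda)^2}=\frac1{r^2-1}.
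\]
The rigidity theorem \cite{EYY} states that w.o.p.\ $\|W\|\leq2+N^{\eta-2/3}$ and, for all $t$, the number of eigenvalues of $W$ below $t$ differs from $N\varrho((-\infty,t])$ by at most $N^\eta$. In particular $x-\|W\|\geq7\varepsilon^2$. With $G=(x-W)^{-1}$, integration by parts gives
\begin{gather*}
\ln\det(x-W)=N\Bigl(\ln r+\frac1{2r^2}\Bigr)+O(N^\eta\ln N),\\
\Tr G=\frac Nr+O(N^\eta\varepsilon^{-2})=\frac Nr+o(N\varepsilon),\qquad\Tr G^2=O(N/\varepsilon).
\end{gather*}
Given $W$, the Gaussian quadratic form $\z^TG\z$ has mean $\Tr G$ and variance $2\Tr G^2$. By hypercontractivity, w.o.p.\ it is within $N^\eta\sqrt{N/\varepsilon}=o(N\varepsilon)$ of its mean. Also $|\z|^2=N+o(N\varepsilon)$ w.o.p. Hence $\theta u^TGu=\theta/r+o(\varepsilon)\leq1-\varepsilon$. It follows that $A=x-W'$ is positive definite and
\[
\det A=(1-\theta u^TGu)\det(x-W)\geq\varepsilon\det(x-W).
\]

Let $u'$ be uniform on the unit sphere. Restricting a Gaussian integral to the unit ball, and using that $y^TAy$ increases along rays, we get
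\[
\Bigl(\frac{2\pi}{N\theta}\Bigr)^{N/2}(\det A)^{-1/2}=\int_{\mathbb R^N}e^{-N\theta y^TAy/2}dy\geq\frac{\pi^{N/2}}{(N/2)!}\,\E_{u'}e^{-N\theta u'^TAu'/2}.
\]
By Stirling's formula the last expectation is at most $K\sqrt N(e\theta)^{-N/2}(\det A)^{-1/2}$. Inserting this in \eqref{LR},
\[
\ln L(W')\leq\frac N2\Bigl(\theta r-1-\ln(\theta r)-\frac{(\theta r-1)^2}{2r^2}\Bigr)+O(N^\eta\ln N).
\]
The expression in parentheses is at most $(\theta r-1)^2(1-r^{-2})/2=O(\varepsilon^3)$, and $N^\eta\ln N=o(N\varepsilon^3)$. This proves \eqref{LRbound}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:line}]
For an interval $\mathcal I$, let $Z(\mathcal I)$ be the part of $Z_N$ coming from configurations with $|Y_{\ta}|\in\mathcal I$. Fix $0<\eta<1/12$ and put $y_0=N^{1/4+2\eta}$ and $y_1=c_2N^{5/12}$. The constants $c_1,c_2,\kappa\in(0,1]$ are chosen below, in this order, and depend only on $b$.

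\smallskip
\emph{Small and intermediate magnetizations.} For $y_0\leq y\leq y_1$ set
\[
\varepsilon=c_1yN^{-7/12},\qquad\beta'=b(1+\varepsilon),
\]
and for $x\in\mathbb R^N$ define
\[
\Psi(x)=\ln\sum_{\s}e^{H_N^{SK}(\s)}\int_{-5by}^{5by}e^{tY_x(\s)-t^2/(2\beta')}\frac{dt}{\sqrt{2\pi\beta'}}.
\]
The integral is at most $\exp(\beta'Y_x^2/2)$, and it is at least half of this when $|Y_x|\leq2y$. In particular $\Psi(\z)\leq f(W+(1+\varepsilon)\z\z^T/N)$. Apply Lemma \ref{lem:lind} conditionally on $W$, with $a=5by/\sqrt N$ and $s=y^4/N\geq N^{8\eta}$, and then the second part of Lemma \ref{lem:spike}. W.o.p., with $K_2=K_2(b)$,
\[
\Psi(\ta)\leq\bar f+K_1N^{7/6}\varepsilon^3+K_2\frac{y^4}N\leq\bar f+\varepsilon y^2\Bigl(K_1c_1^2+\frac{K_2c_2}{c_1}\Bigr).
\]
Choose $c_1$ and then $c_2$ so that the last parenthesis is at most $1/8$. For large $N$ we have $\beta'-\beta\geq\varepsilon/2$, so w.o.p.
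\begin{equation}\label{mid}
Z([y,2y])\leq2e^{\Psi(\ta)-\varepsilon y^2/4}\leq2e^{\bar f-\varepsilon y^2/8}\leq2\exp\bigl(\bar f-c_1N^{1/6+6\eta}/8\bigr).
\end{equation}
The choice $y=y_0$ also gives, w.o.p.,
\begin{equation}\label{small}
Z([0,y_0])\leq2e^{\Psi(\ta)}\leq2\exp\bigl(\bar f+N^{1/6+6\eta}\bigr).
\end{equation}

\smallskip
\emph{Large magnetizations.} Now let $\varepsilon=\kappa N^{-1/3}$. Raising $J\leq1+\varepsilon$ to $1+2\varepsilon$ multiplies each term of $Z([y_1,\infty))$ by at least $\exp(\varepsilon y_1^2/2)$. Choose $\kappa\leq c_2^2/(4K_1)$. By the first part of Lemma \ref{lem:spike}, w.o.p.
\begin{equation}\label{large}
Z([y_1,\infty))\leq\exp\bigl(\bar f+K_1N^{7/6}\varepsilon^2-\varepsilon y_1^2/2\bigr)\leq\exp\bigl(\bar f-\kappa c_2^2\sqrt N/4\bigr).
\end{equation}

\smallskip
\emph{The upper bounds.} By \eqref{input}, w.o.p.\ $Z_N\geq Z_N^{SK}\geq\exp(\bar f-N^{1/6+\eta})$. Cover $[y_0,y_1]$ by $O(\ln N)$ intervals $[y,2y]$. By \eqref{mid} and \eqref{large}, w.o.p.\ the Gibbs probability of $\{|Y_{\ta}|\geq y_0\}$ is at most $\exp(-N^{1/6})$. Adding \eqref{small}, w.o.p.\ both $\ln Z_N$ and $\ln Z_N^{SK}$ are within $2N^{1/6+6\eta}$ of $\bar f$. Since $\E(\ln Z_N-\bar f)^4\leq KN^4$, the exceptional event contributes $o(1)$ to $\E(\ln Z_N-\bar f)^2$. As $\eta$ is arbitrarily small, \eqref{line:m} and \eqref{line:up} follow.

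\smallskip
\emph{The lower bound on the variance.} Let $J\leq1$, and take $\theta=J$ and $u=\ta/\sqrt N$ in \eqref{LR}. Then $L(W)$ is the partition function of the SK model at inverse temperature $J$, divided by its mean. Let $\la\cdot\ra_{(t)}$ be the Gibbs average of that model at inverse temperature $t$. Chen and Lam \cite{CL} proved that for $t<1$,
\[
N\E\la R_{1,2}^2\ra_{(t)}\leq\frac K{1-t^2}\ln\frac2{1-t^2}.
\]
Use this for $t\leq1-1/N$, and $R_{1,2}^2\leq1$ otherwise. Gaussian integration by parts gives
\[
-\E\ln L(W)=\int_0^J\frac{Nt}2\,\E\la R_{1,2}^2\ra_{(t)}\,dt\leq K\ln^2N.
\]
As $\E(\ln L(W))_+\leq\E L(W)=1$, we get $\E(\ln L(W))_-\leq K\ln^2N$.

By \eqref{input}, the centered variable $N^{-1/6}(f(W)-\bar f)$ has a bounded fourth moment and a variance bounded below. Hence there is $c_0>0$ with $\Pb(f(W)\leq\bar f-c_0N^{1/6})\geq c_0$. By Markov's inequality, $L(W)\geq\exp(-K\ln^2N)$ with probability at least $1-c_0/2$. Therefore
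\begin{equation}\label{lowtail}
\Pb\bigl(\ln Z_N\leq\bar f-c_0N^{1/6}\bigr)=\E\bigl[L(W)\,I(f(W)\leq\bar f-c_0N^{1/6})\bigr]\geq\frac{c_0}2e^{-K\ln^2N}.
\end{equation}
In its original form $\ln Z_N$ is a convex function of a Gaussian vector. Let $M$ be its median and $s_N^2$ its variance. The inequality of Paouris and Valettas \cite{PV} states that $\Pb(\ln Z_N\leq M-ts_N)\leq e^{-t^2/K}$ for $t>0$, with $K$ absolute. Here $M\geq\E\ln Z_N-s_N\geq\bar f-s_N$. So either $s_N\geq c_0N^{1/6}/2$, or the left side of \eqref{lowtail} is at most $\exp(-N^{1/3}/(Ks_N^2))$. In both cases \eqref{line:low} holds.
\end{proof}

\subsection{Gaussian tails up to the critical coupling}\label{p:tail}

We return to the general model. For $t\geq0$ put
\[
\Lambda_x(t)=\ln\la\exp(tY_x)\ra^{SK}.
\]
The next lemma rests on the log-concavity of the disorder conditioned on replicas, an idea used in \cite{AL1,OAI}. Its second part reflects the concavity of the free energy in the covariance, proved by H.-B. Chen, Ho and Issa \cite[Proposition 5.5]{CHI}. We include a short proof of what we need.

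\begin{lemma}\label{lem:prek}
For every $N$, $t>0$ and real $\lambda$,
\begin{equation}\label{subg}
\E\exp\lambda\bigl(\Lambda_{\z}(t)-\E\Lambda_{\z}(t)\bigr)\leq\exp(\lambda^2t^2/2).
\end{equation}
Moreover, $\E\Lambda_{\z}(t)/t^2$ is nonincreasing in $t$.
\end{lemma}

\begin{proof}
Let $\la\cdot\ra_t$ be the Gibbs average for $H_N^{SK}(\s)+\sum_ih_i\sigma_i+tY_{\z}(\s)$. Write this Hamiltonian as $\omega\cdot\varphi(\s)$, where $\omega$ is a finite-dimensional standard Gaussian vector whose last $N$ coordinates are $\z$. Let $F(\omega)$ be its log partition function. Given $n$ replicas, $\omega$ has density proportional to $\exp(-|\omega|^2/2-V(\omega))$, where $V(\omega)=nF(\omega)-\sum_{\ell\leq n}\omega\cdot\varphi(\s^\ell)$ is convex. By Pr\'ekopa's theorem, for every vector $e$ the function
\[
\psi(\lambda)=\ln\int\exp\bigl(-|\omega|^2/2-V(\omega+\lambda e)\bigr)\,d\omega
\]
is concave.

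First take $n=1$ and $e=(0,\s^1/\sqrt N)$. The conditional log Laplace transform of $\omega\cdot e=Y_{\z}(\s^1)$ is $\lambda^2/2+\psi(\lambda)-\psi(0)\leq\lambda^2/2+\lambda\psi'(0)$. Here $\psi'(0)$ is the conditional mean, which by gauge symmetry does not depend on $\s^1$. Since $\Lambda_{\z}'(t)=\la Y_{\z}\ra_t$, Jensen's inequality gives
\[
\E\exp\lambda\bigl(\Lambda_{\z}'(t)-\E\Lambda_{\z}'(t)\bigr)\leq\exp(\lambda^2/2).
\]
A second application of Jensen's inequality, to the average over $[0,t]$, gives \eqref{subg}.

Next take $n=2$ and $e=(0,(\s^1-\s^2)/\sqrt N)$. The inequality $\psi''(0)\leq0$ says that, conditionally on the replicas, $2\Var(\partial_eF)\leq\E\,\partial_e^2F$. The conditional mean of $\partial_eF$ is zero, because the gauge transformation by $(\sigma_i^1\sigma_i^2)_{i\leq N}$ exchanges $\s^1$ and $\s^2$. Put $w=R_{1,3}-R_{2,3}$ and $w'=R_{1,4}-R_{2,4}$. Averaging over the replicas gives $2\E\la ww'\ra_t\leq\E\la w^2-ww'\ra_t$, that is,
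\[
\E\bigl\la R_{1,2}^2-4R_{1,2}R_{1,3}+3R_{1,2}R_{3,4}\bigr\ra_t\geq0.
\]
By Gaussian integration by parts, $\frac d{dt}\E\la R_{1,2}\ra_t$ is $2t$ times the left side, and $\E\Lambda_{\z}'(t)=t(1-\E\la R_{1,2}\ra_t)$. So $\E\Lambda_{\z}'(t)/t$ is nonincreasing. As $\Lambda_{\z}(0)=0$, so is $\E\Lambda_{\z}(t)/t^2$.
\end{proof}

We now recall the cascades; see \cite[Chapter 2]{Pan}. Let $\nu'$ have atoms $q_0<\cdots<q_r<1$. Put $q_{r+1}=1$, $\Delta_j=q_{j+1}-q_j$ and $\zeta_j=\nu'([0,q_j])$. The associated cascade is a family of random weights $(v_\gamma)$ on the leaves of a tree of depth $r$. Let $(B_\gamma)$ be an independent Gaussian branching walk, with covariance $q_j$ for leaves that branch at depth $j$. A replica consists of a leaf $\gamma$ drawn from $(v_\gamma)$, a standard Gaussian $z$ and a sign $s$ distributed as $s_1$. We attach to it
\[
Y=s\bigl(B_\gamma+\sqrt{\Delta_r}\,z\bigr).
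\]
Given the overlap array $(s_\ell s_{\ell'}Q_{\ell,\ell'})$ of the replicas, the variables $Y_\ell$ are centered Gaussian with this array as covariance. The law of $Q$ depends continuously on $\nu'$, and the array for a general measure is the weak limit of these.

\begin{lemma}\label{lem:T}
For each $T>0$, $\limsup_N\E\Lambda_{\z}(T)\leq\hat\nu(0)T^2/2+T$.
\end{lemma}

\begin{proof}
The quantity $\E\ln\la e^{TY}\ra$ is a continuous functional of the law of the overlap array \cite[Theorem 1.3]{Pan}. By \eqref{rpc} it suffices to prove the bound for the cascade of a finitely supported $\nu'$. Put $A_\pm=\ln\sum_\gamma v_\gamma e^{\pm TB_\gamma}+T^2\Delta_r/2$. By \cite[Theorem 2.9]{Pan},
\[
\E A_\pm=\frac{T^2}2\sum_{j\leq r}\zeta_j\Delta_j=\frac{T^2}2\,\hat\nu'(0).
\]
Without random signs, the functional equals $\E A_+$. With them, it is at most $\E\max(A_+,A_-)=\E A_++\frac12\E|A_+-A_-|$. Given the weights, $A_+-A_-$ is an odd $2T$-Lipschitz function of standard Gaussians, so its second moment is at most $4T^2$.
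\end{proof}

\begin{proposition}\label{prop:tail}
If $\beta<\beta_c$, there is $K$ such that for all $N$ and $y\geq0$,
\[
\E\bigl\la I(\sqrt N|m|\geq y)\bigr\ra\leq Ke^{-y^2/K}.
\]
\end{proposition}

\begin{proof}
Choose $\delta>0$ such that $a=\hat\nu(0)+4\delta$ satisfies $\beta a<1$. We claim that
\begin{equation}\label{claim}
\Pb\bigl(\Lambda_{\ta}(t)\geq at^2/2\bigr)\leq Ke^{-t^2/K},\qquad0\leq t\leq\sqrt N/a.
\end{equation}
Fix $T>2/\delta$. We may assume that $t\geq T$ and that $N$ is large. Lemma \ref{lem:T} and the monotonicity in Lemma \ref{lem:prek} then give
\[
\E\Lambda_{\z}(t)\leq(\hat\nu(0)+\delta)t^2/2\qquad\text{for all }t\geq T.
\]

Suppose that $t\leq\eta\sqrt N$, where $\eta\leq a_0$ and $K_0\eta^2\leq\delta/2$. Conditionally on the disorder, Lemma \ref{lem:lind} gives $\E_{\ta}\Lambda_{\ta}(t)\leq\E_{\z}\Lambda_{\z}(t)+\delta t^2/2$. Changing one $\tau_i$ changes $\Lambda_{\ta}(t)$ by at most $2t/\sqrt N$. For $\lambda>0$, the bounded differences inequality, Jensen's inequality and \eqref{subg} yield
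\[
\E e^{\lambda\Lambda_{\ta}(t)}\leq e^{\lambda^2t^2/2+\lambda\delta t^2/2}\,\E e^{\lambda\Lambda_{\z}(t)}\leq\exp\bigl(\lambda(\hat\nu(0)+2\delta)t^2/2+\lambda^2t^2\bigr).
\]
The choice $\lambda=\delta/2$ proves \eqref{claim} in this range.

If $t\geq\eta\sqrt N$, then $\Lambda_{\ta}(t)$ has the law of the difference of the SK log partition functions in the fields $t/\sqrt N+h$ and $h$. The free energies are $1$-Lipschitz in the field, so they converge locally uniformly. By \eqref{envelope}, $\E\Lambda_{\ta}(t)\leq(\hat\nu(0)+\delta)t^2/2$ for large $N$. Gaussian concentration of the two log partition functions bounds the probability in \eqref{claim} by $Ke^{-N/K}$. This proves the claim.

Now let $0\leq y\leq\sqrt N$ and $t=y/a$. Since $Z_N\geq Z_N^{SK}$, outside the event in \eqref{claim},
\[
\la I(y\leq Y_{\ta}\leq y+1)\ra\leq e^{\beta(y+1)^2/2+\Lambda_{\ta}(t)-ty}\leq\exp\Bigl(\frac{\beta(y+1)^2}2-\frac{y^2}{2a}\Bigr).
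\]
As $\beta<1/a$, summing over unit intervals and using the symmetry $\ta\mapsto-\ta$ completes the proof.
\end{proof}

\subsection{Tilting the cascades}\label{p:rpc}

\begin{proof}[Proof of Theorem \ref{thm:sub}]
Let $\phi$ be a continuous function of the overlaps and the variables $Y$ of $n$ replicas, with $|\phi|\leq1$. For $M>0$, let $\la\cdot\ra_M$ be the Gibbs average obtained by replacing the factor $\exp(\beta Y^2/2)$ by $\exp(\beta\min(Y^2,M^2)/2)$, at finite $N$ or on a cascade. If $M<M'$, the measure for $M'$ is dominated on $\{|Y|\leq M\}$ by the measure for $M$. Hence
\begin{equation}\label{TV}
|\la\phi\ra_M-\la\phi\ra_{M'}|\leq2n\la I(|Y|>M)\ra_{M'}.
\end{equation}
At finite $N$ we may take $M'=\infty$, and Proposition \ref{prop:tail} gives $|\E\la\phi\ra_M-\E\la\phi\ra|\leq K/M^2$.

For fixed reals $t_\ell$, uniformly over configurations,
\[
\E_{\ta}\exp\Bigl(i\sum_\ell t_\ell Y_{\ta}(\s^\ell)\Bigr)=\exp\Bigl(-\frac12\sum_{\ell,\ell'}t_\ell t_{\ell'}R_{\ell,\ell'}\Bigr)+O(1/N).
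\]
So under $\E\la\cdot\ra^{SK}$ the variables $Y_{\ta}(\s^\ell)$ converge, jointly with \eqref{rpc}, to Gaussians whose covariance is the limiting array. The normalizing factor of $\la\cdot\ra_M$ lies in $[1,e^{\beta M^2/2}]$, so its $(-n)$th power can be uniformly approximated by polynomials. It follows that $\E\la\phi\ra_M\to\mathcal L_M(\nu)$, where $\mathcal L_M$ is weakly continuous and $\mathcal L_M(\nu')$ is the value of $\E\la\phi\ra_M$ on the cascade when $\nu'$ has finite support.

Take such a $\nu'$ with $\beta\hat\nu'(0)<1$. Put $\psi_{r+1}(y)=\beta\min(y^2,M^2)/2$ and
\[
\psi_j(x)=\frac1{\zeta_j}\ln\E\exp\zeta_j\psi_{j+1}\bigl(x+\sqrt{\Delta_j}\,z\bigr),\qquad0\leq j\leq r.
\]
The Bolthausen-Sznitman invariance (\cite{BS} and \cite[Chapter 4]{Pan}) describes the replicas under $\E\la\cdot\ra_M$ as follows. The array $Q$ has the same law as before the tilt. Given $Q$, the values $s_\ell Y_\ell$ are the endpoints of a branching Markov chain indexed by $q_0,\ldots,q_{r+1}$, and two replicas with overlap $q_j$ share the chain up to time $q_j$. The chain starts from $N(0,q_0)$. Its step from $x$ at time $q_j$ to $y$ at time $q_{j+1}$ has law $N(x,\Delta_j)$ reweighted by $\exp\zeta_j(\psi_{j+1}(y)-\psi_j(x))$. The tilt is even, so it does not affect the signs.

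Let $d_j=1-\beta\hat\nu'(q_j)>0$, so that $d_{j+1}-d_j=\beta\zeta_j\Delta_j$ and $d_{r+1}=1$. By monotone convergence and backward induction, as $M\to\infty$ the function $\psi_j(x)$ increases to $\beta x^2/(2d_j)$ plus a finite constant. By Scheff\'e's lemma, the law of the chain converges in total variation to that of the Gaussian chain with steps
\[
\frac y{d_{j+1}}=\frac x{d_j}+N\Bigl(0,\frac{\Delta_j}{d_jd_{j+1}}\Bigr).
\]
Since $\hat\nu'$ is constant on $[0,q_0]$ and affine on each $[q_j,q_{j+1}]$,
\[
\frac{q_0}{d_0^2}=\int_0^{q_0}\frac{ds}{(1-\beta\hat\nu'(s))^2},\qquad\frac{\Delta_j}{d_jd_{j+1}}=\int_{q_j}^{q_{j+1}}\frac{ds}{(1-\beta\hat\nu'(s))^2}.
\]
Thus $\mathcal L_M(\nu')$ converges to $\mathcal L(\nu')$, the expectation of $\phi$ under the right side of \eqref{sub:law} constructed from $\nu'$. Letting $M'\to\infty$ in \eqref{TV} gives
\[
|\mathcal L_M(\nu')-\mathcal L(\nu')|\leq\frac{2n}{M^2(1-\beta\hat\nu'(0))^2}.
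\]
As $\nu'\to\nu$, the functions $\hat\nu'$ converge uniformly, so $\mathcal L(\nu')\to\mathcal L(\nu)$ and the same bound holds for $\nu$. Hence $\limsup_N|\E\la\phi\ra-\mathcal L(\nu)|\leq K/M^2$ for every $M$, which proves \eqref{sub:law}. The moments converge by Proposition \ref{prop:tail}.

Finally, $\frac d{d\beta}\E\ln Z_N=\frac N2\E\la m^2\ra$ is nonnegative and nondecreasing in $\beta$. By dominated convergence the limit in \eqref{sub:shift} equals $\frac12\int_0^\beta\chi(t)\,dt$, which is the stated integral.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
With $\varepsilon=1-\beta/\beta_c$ we have
\begin{equation}\label{chi}
\chi(\beta)=\int_0^1\Bigl(\varepsilon+\beta\int_0^q\alpha(s)\,ds\Bigr)^{-2}dq.
\end{equation}
Since $\alpha\leq1$, this tends to infinity as $\beta\uparrow\beta_c$. The average $\la I(\sqrt N|m|\leq y)\ra$ is nonincreasing in $\beta$. By Theorem \ref{thm:sub}, the upper limit in \eqref{diverge} is therefore at most $y/\sqrt{\chi(\beta)}$ for every $\beta<\beta_c$, and so it is zero.

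The first asymptotic formula follows from \eqref{chi} by the substitution $q=\varepsilon u$ and dominated convergence. The third follows by multiplying \eqref{chi} by $\varepsilon^2$; that $q_{\min}>0$ is Talagrand's positivity theorem \cite[Chapter 14]{Tal}.

For the two-spin model with $b>1$, Lopatto \cite[Theorem 1.1 and Lemma 6.2]{Lop} proved that the support of $\nu$ is an interval $[0,q_b]$ with $q_b>0$, that $\nu$ has a smooth density on $[0,q_b)$, and that there
\[
\alpha(q)=\frac{\E\,\partial_x^3\Phi(U_q,q)^2}{2\,\E\,\partial_x^2\Phi(U_q,q)^3},\qquad U_0=0.
\]
Since $\Gamma(q)=q$ on the support, $b\,\partial_x^2\Phi(0,0)=1$, and \eqref{curv} confirms that $\beta_c=b$. As $q\to0$ we have $U_q=bB_q+O(q)$, and $\partial_x^3\Phi(0,q)=0$. Hence
\[
\rho=\lim_{q\downarrow0}\frac{\alpha(q)}q=\frac{b^5}2\,\partial_x^4\Phi(0,0)^2,
\]
which is positive by Lemma \ref{lem:ghs}. In particular $\int_0^q\alpha\geq q^2/K$ on $[0,1]$. Substituting $q=\sqrt\varepsilon\,u$ in \eqref{chi} and using dominated convergence,
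\[
\varepsilon^{3/2}\chi(\beta)\to\int_0^\infty\frac{du}{(1+b\rho u^2/2)^2}=\frac\pi{\sqrt{8b\rho}}.\qedhere
\]
\end{proof}

\end{document}
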